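# Why is the two scales realized volatility robust? A short proof, with an edge correction

Claude

*Autonomous unpublished manuscript*

Li and Mykland (2007) stated a stable central limit theorem for the two scales realized volatility of an Itô process observed through a Markov kernel. We prove it by two short calculations with characteristic functions, one for the noise and one for the discretization error. No other central limit theorem is used. The published statement needs a correction: it omits an edge term, and is false in general when the conditional variance of the noise is not constant. We obtain the theorem with the exact edge term, under weaker assumptions than the published ones. This gives the published statement for every kernel for which it is valid. For a known reweighting of the estimator, it gives the published limit for all admissible kernels.

## 1. Introduction

The two scales realized volatility (TSRV) of Zhang *et al.* [13] estimates integrated volatility from prices observed with independent additive error. Li and Mykland [8] asked how much of its theory survives under other forms of error. In their model the latent log price is

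$$\mathrm dX_t=\mu_t\,\mathrm dt+\sigma_t\,\mathrm dB_t, \tag{1}$$

with $B$ a Brownian motion and $\mu,\sigma$ continuous adapted processes. Given the path of $X$, the observations at times $t_j=jT/n$, $0\le j\le n$, are independent, and

$$P(Y_{t_j}\in \mathrm dy\mid X)=Q(X_{t_j},\mathrm dy) \tag{2}$$

for a Markov kernel $Q$. Let $f(x)$ and $g(x)$ be the mean and variance of $Q(x,\cdot)$. Theorem 1 of [8] asserts that the TSRV estimates the volatility of $f(X)$ at rate $n^{1/6}$, with a mixed normal limit. This paper gives a simpler proof of that result.

One point has to be settled first. **The theorem cannot be proved exactly as printed, because it is false in general when $g$ is not constant.** The TSRV then has an edge bias of order one. This phenomenon is known. Kalnina and Linton [7] studied it for diurnal noise and proposed a modified estimator. Chen and Mykland [4], Theorem 1, proved a stable limit theorem for a version of that estimator. They allow jumps and irregular sampling, but require conditional moments of all orders. We do not claim the edge effect or its remedy as new. Our contribution is the proof, which treats the original and the modified estimator together, with the moment assumption of [8].

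The argument in [8] separates signal, noise and cross terms, and controls the remainders with stopping times. It introduces three martingales, computes predictable variations and covariations, and applies a martingale central limit theorem. For the discretization error it quotes a further limit theorem from [13], which carries a condition on the filtration; see also Zhang [12], Theorem 3. We replace all of this by two observations.

- Given the path of $X$, the *whole estimator* is a sum over the edges of a graph of degree at most four, with independent variables at the vertices. Its conditional characteristic function therefore nearly solves the Gaussian differential equation.
- The discretization error is a stochastic integral whose integrand looks back over a shrinking window. One integration by parts, followed by conditioning at the start of the window, gives its stable limit. The drift is handled in the same line, and no law of large numbers for the quadratic variation is needed.

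Both calculations adapt classical ideas. The first is the method of Stein [10] in the Fourier form of Tikhomirov [11] and Bolthausen [2]; for dependency graphs see Baldi and Rinott [1] and Chen and Shao [3]. The integral representation in the second is standard (Jacod and Protter [6]; Zhang *et al.* [13]). Stable limits for such integrals go back to Rootzén [9] and Jacod [5], and testing against bounded martingales is the usual device of that theory. We carry out both calculations in full, using only textbook stochastic calculus.

Section 2 contains the theorem and its proof. Section 3 shows that the edge term cannot be left out.

## 2. Robustness under smooth contamination

### 2.1. Setup

We assume (1) and (2). The filtration $(\mathcal F_t)$ in (1) satisfies the usual conditions, and $B$ is an $(\mathcal F_t)$-Brownian motion. The assumptions on the kernel are

$$f\text{ is twice continuously differentiable},\qquad g\text{ is continuous}, \tag{3}$$

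$$x\mapsto\int|y-f(x)|^{4+2\delta}\,Q(x,\mathrm dy)\ \text{ is bounded on compact sets for some }\delta>0. \tag{4}$$

We may take $\delta\le1$. These are the assumptions of [8], except that we do not require $\sigma\neq0$, $f'\ne0$, or Condition E of [13] on the filtration. Write

$$Z_t=f(X_t),\qquad Y_j=Y_{t_j},\qquad Z_j=Z_{t_j},\qquad \varepsilon_j=Y_j-Z_j,\qquad g_j=g(X_{t_j}).$$

The quantity to be estimated is $\langle Z,Z\rangle_T=\int_0^T f'(X_t)^2\sigma_t^2\,\mathrm dt$.

Let $K=K_n$ be integers with $K/n^{2/3}\to c\in(0,\infty)$, and take $n$ so large that $2\le K\le n/2$. Put $h=KT/n$, so that $h\to0$. We consider the estimators

$$V_n(Y)=\frac1K\Big\{\sum_{j=K}^n(Y_j-Y_{j-K})^2-\sum_{j=1}^n w_j(Y_j-Y_{j-1})^2\Big\}, \tag{5}$$

where the weights are non-random, $0\le w_j\le1$, and $\sum_{j=1}^n w_j=n-K+1$. The TSRV of [8, 13], with the regular allocation of points to subgrids, has

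$$w_j=(n-K+1)/n. \tag{6}$$

The edge-adjusted version has

$$w_j=\tfrac12\big(I_{\{j\ge K\}}+I_{\{j\le n-K+1\}}\big). \tag{7}$$

Up to two squared returns, which contribute $O_P(1/K)$, this is the version of the Kalnina–Linton estimator used in [4].

**Definition 1.** *With $w_0=w_{n+1}=0$, the edge term is*

$$\beta_n=\frac1K\sum_{j=0}^n d_jg_j,\qquad d_j=(1-w_j)+(1-w_{j+1})-I_{\{j<K\}}-I_{\{j>n-K\}}. \tag{8}$$

Each of the four terms in $d_j$ lies in $[0,1]$ and sums over $j$ to $K$. Hence

$$\sum_jd_j=0,\qquad \sum_jd_j^2\le2\sum_j|d_j|\le8K. \tag{9}$$

**Definition 2.** *Let $\Xi=\sigma(X_t,\,0\le t\le T)$, completed by the null sets. A sequence $R_n$ converges stably to a variable $R$, defined on an extension of the probability space, if $\mathrm EI_F\varphi(R_n)\to\mathrm EI_F\varphi(R)$ for every $F\in\Xi$ and every bounded continuous $\varphi$.*

By Lévy's continuity theorem, it is enough to check this for $\varphi(x)=\mathrm e^{\mathrm iux}$, $u\in\mathbb R$.

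### 2.2. The limit theorem

**Theorem 1.** *Under the assumptions of Section 2.1, as $n\to\infty$,*

$$n^{1/6}\big(V_n(Y)-\langle Z,Z\rangle_T-\beta_n\big)\xrightarrow{\ \mathcal L\ }\Big(\frac8{Tc^2}\int_0^Tg(X_t)^2\,\mathrm dt+c\,\xi^2T\Big)^{1/2}N(0,1) \tag{10}$$

*stably, where $N(0,1)$ is independent of $\Xi$ and*

$$\xi^2=\frac43\int_0^T\big(f'(X_t)\sigma_t\big)^4\,\mathrm dt.$$

*The term $\beta_n$ may be omitted if $g$ is constant. It may be omitted for every $g$ if the weights are (7).*

Theorem 1 of [8] is (10) with the weights (6) and without $\beta_n$. The target, the rate and the asymptotic variance are thus as stated there, and only the centering changes.

### 2.3. Proof of Theorem 1

We split the error at $V_n(Z)$, the estimator computed without noise. Define

$$S_n=\frac K{\sqrt n}\big(V_n(Y)-V_n(Z)-\beta_n\big),\qquad D_n=\frac1{\sqrt h}\big(V_n(Z)-\langle Z,Z\rangle_T\big).$$

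**Lemma 1.** *For every continuous path of $X$, the conditional law of $S_n$ converges to $N(0,v)$, where $v=\frac8T\int_0^Tg(X_t)^2\,\mathrm dt$.*

**Proof.** Fix the path. All expectations in this proof are conditional on it, and constants may depend on it. The $\varepsilon_j$ are then independent and centered, with uniformly bounded moments of order $4+2\delta$.

Form a graph on $\{0,\dots,n\}$ with edges $\{j-K,j\}$ of weight $1$ and edges $\{j-1,j\}$ of weight $-w_j$. It has at most $2n$ edges, and every degree is at most four. Let $\lambda_{jk}$ be the weight of $\{j,k\}$, taken to be zero if this is not an edge. Then

$$KV_n(Y)=\sum_{j<k}\lambda_{jk}(Y_j-Y_k)^2,\qquad\sum_k\lambda_{jk}=d_j.$$

*Mean and variance.* Put $r_j=\sum_k\lambda_{jk}(Z_j-Z_k)$. Expanding the squares gives

$$K\big(V_n(Y)-V_n(Z)\big)=\sum_j\big(d_j\varepsilon_j^2+2r_j\varepsilon_j\big)-2\sum_{j<k}\lambda_{jk}\varepsilon_j\varepsilon_k. \tag{11}$$

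The mean is $K\beta_n$, so $\mathrm ES_n=0$. The summands on the right, one for each vertex and one for each edge, are pairwise uncorrelated. An edge spans a time of at most $h$, so $\max_j|r_j|\to0$ by uniform continuity of $Z$. By (9), the first sum therefore has variance $o(n)$, and

$$v_n:=\mathrm ES_n^2=\frac4n\sum_{j<k}\lambda_{jk}^2g_jg_k+o(1)\to v.$$

Indeed, $g(X_t)$ is uniformly continuous and $\sum_{j=1}^n(1-w_j^2)\le2K=o(n)$, so each of the two families of edges contributes a Riemann sum with limit $v/2$.

*Normality.* For an edge $\ell=\{j,k\}$, let $\zeta_\ell$ be $n^{-1/2}\lambda_{jk}(Y_j-Y_k)^2$ minus its mean. Then $S_n=\sum_\ell\zeta_\ell$. Let $A_\ell$ be the part of this sum over the edges that meet $\ell$, including $\ell$ itself. Let $A'_\ell$ be the part over the edges that meet one of those. Both have a bounded number of terms, so $\zeta_\ell$, $A_\ell$ and $A_\ell'$ are $O(n^{-1/2})$ in $L^{2+\delta}$, uniformly in $\ell$. Moreover, $\zeta_\ell$ is independent of $S_n-A_\ell$, and $\zeta_\ell A_\ell$ is independent of $S_n-A'_\ell$.

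We use these two facts in turn, together with Hölder's inequality and the bounds $|\mathrm e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{1+\delta}$ and $|\mathrm e^{\mathrm ix}-1|\le2|x|^\delta$. Uniformly in $\ell$ and in bounded $u$,

$$\mathrm E\big[\zeta_\ell\mathrm e^{\mathrm iuS_n}\big]=\mathrm E\big[\zeta_\ell(1-\mathrm e^{-\mathrm iuA_\ell})\mathrm e^{\mathrm iuS_n}\big]=\mathrm iu\,\mathrm E\big[\zeta_\ell A_\ell\mathrm e^{\mathrm iuS_n}\big]+O(n^{-1-\delta/2}),$$

$$\operatorname{Cov}\big(\zeta_\ell A_\ell,\ \mathrm e^{\mathrm iuS_n}\big)=\operatorname{Cov}\big(\zeta_\ell A_\ell,\ \mathrm e^{\mathrm iuS_n}-\mathrm e^{\mathrm iu(S_n-A'_\ell)}\big)=O(n^{-1-\delta/2}).$$

Sum over $\ell$, noting that $\sum_\ell\mathrm E\zeta_\ell A_\ell=v_n$. For $\psi_n(u)=\mathrm E\mathrm e^{\mathrm iuS_n}$ we obtain

$$\psi_n'(u)=-uv_n\psi_n(u)+O(n^{-\delta/2}).$$

So $\psi_n(u)\mathrm e^{u^2v_n/2}$ equals $1$ at $u=0$, and its derivative tends to zero locally uniformly. Hence $\psi_n(u)\to\mathrm e^{-u^2v/2}$. $\square$

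**Lemma 2.** *For every bounded real $\mathcal F_T$-measurable $H$ and every $u\in\mathbb R$,*

$$\mathrm E\big[H\mathrm e^{\mathrm iuD_n}\big]\to\mathrm E\big[H\mathrm e^{-u^2\xi^2/2}\big].$$

**Proof.** By Itô's formula, $\mathrm dZ_t=b_t\,\mathrm dt+a_t\,\mathrm dB_t$ with $a,b$ continuous and adapted, and $\xi^2=\frac43\int_0^Ta_t^4\,\mathrm dt$. We use nothing else about $Z$. Truncating $a$ and $b$ at $\pm L$ changes $Z$ and $\xi$ only on an event whose probability tends to zero as $L\to\infty$. We may therefore assume that $a$ and $b$ are bounded. The Burkholder–Davis–Gundy (BDG) inequality then gives $\|Z_t-Z_s\|_4\le C|t-s|^{1/2}$.

*The error as an integral.* Set $t_j=0$ for $j<0$ and $t_j=T$ for $j>n$. Sum the identity

$$(Z_{t_j}-Z_{t_{j-K}})^2=2\int_{t_{j-K}}^{t_j}(Z_t-Z_{t_{j-K}})\,\mathrm dZ_t+\int_{t_{j-K}}^{t_j}a_t^2\,\mathrm dt$$

over $1\le j\le n+K-1$, and divide by $K$. Each $t\in(0,T]$ lies in exactly $K$ of the intervals $(t_{j-K},t_j]$. The left side differs from $V_n(Z)$ by $2K-2$ boundary terms, each of mean $O(h/K)$, and by the lag-one part of (5), of mean $O(1/K)$. Since $h+1/K=o(\sqrt h)$, we have $D_n=U_T+o_P(1)$, where

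$$U_t=\int_0^t\phi_s\,\mathrm dZ_s,\qquad \phi_t=\frac2{K\sqrt h}\sum_{k=m-K+1}^{m}(Z_t-Z_{t_k})\quad\text{for }t_m<t\le t_{m+1}.$$

We suppress the dependence of $\phi$ and $U$ on $n$. Note that $\|\phi_t\|_4$ is bounded in $n$ and $t$.

*The integrand.* Fix $t>0$ and take $h<t$. The points $t_k$ in the last sum are the $K$ grid points in $[t-h,t)$. If $\kappa(s)$ is the fraction of them to the left of $s$, then

$$\phi_t=\frac2{\sqrt h}\int_{t-h}^t\kappa(s)\,\mathrm dZ_s,\qquad\Big|\kappa(s)-\frac{s-t+h}h\Big|\le\frac1K.$$

Let $G_n=2h^{-1/2}\int_{t-h}^t\kappa(s)\,\mathrm dB_s$. This variable is independent of $\mathcal F_{t-h}$ and centered normal, with variance tending to $4\int_0^1x^2\,\mathrm dx=\frac43$. By BDG and the continuity of $a$,

$$\|\phi_t-a_{t-h}G_n\|_4\le C\sqrt h+C\Big\|\sup_{t-h\le s\le t}|a_s-a_{t-h}|\Big\|_4\to0.$$

With $\rho_t=\phi_t^2-\frac43a_t^2$, it follows that

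$$\mathrm E(\phi_t\mid\mathcal F_{t-h})\to0\quad\text{and}\quad\mathrm E(\rho_t\mid\mathcal F_{t-h})\to0\qquad\text{in }L^2. \tag{12}$$

*Integration by parts.* Define

$$\mathcal E_t=\exp\Big(\mathrm iuU_t+\tfrac23u^2\int_0^ta_s^4\,\mathrm ds\Big),\qquad M_t=\mathrm E\big(H\mathrm e^{-u^2\xi^2/2}\mid\mathcal F_t\big),$$

with $M$ càdlàg. Both processes are bounded uniformly in $n$, and $M$ does not depend on $n$. We have $\mathcal E_0=1$ and $M_T\mathcal E_T=H\mathrm e^{\mathrm iuU_T}$. By Itô's formula,

$$\mathrm d\mathcal E_t=\mathcal E_t\big(\mathrm iu\phi_t\,\mathrm dZ_t-\tfrac12u^2a_t^2\rho_t\,\mathrm dt\big).$$

Since $M$ is a square-integrable martingale, the Kunita–Watanabe decomposition gives $\mathrm d[M,B]_t=\nu_t\,\mathrm dt$, with $\nu$ predictable and $\mathrm E\int_0^T\nu_t^2\,\mathrm dt<\infty$. Apply the product rule to $M\mathcal E$. The integrals against $M$ and $B$ are square-integrable martingales, so

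$$\mathrm E\big[H\mathrm e^{\mathrm iuU_T}\big]-\mathrm E\big[H\mathrm e^{-u^2\xi^2/2}\big]=\int_0^T\mathrm E\Big[\mathcal E_t\Big\{\mathrm iu(M_{t-}b_t+\nu_ta_t)\phi_t-\tfrac12u^2M_{t-}a_t^2\rho_t\Big\}\Big]\mathrm dt. \tag{13}$$

The expectation on the right is bounded by $C(1+\|\nu_t\|_2)$, which is integrable. It thus suffices to show that it tends to zero at each $t>0$ with $\|\nu_t\|_2<\infty$.

Each of its two terms has the form $\mathrm E[\mathcal E_t\Gamma\eta]$. Here $\Gamma\in L^2(\mathcal F_{t-})$ does not depend on $n$, and $\eta$, which is $\phi_t$ or $\rho_t$, is bounded in $L^2$. Put $\Gamma_n=\mathcal E_{t-h}\,\mathrm E(\Gamma\mid\mathcal F_{t-h})$. By martingale convergence, $\mathrm E(\Gamma\mid\mathcal F_{t-h})\to\Gamma$ in $L^2$. Also $\|U_t-U_{t-h}\|_2=O(\sqrt h)$, so $\mathcal E_t-\mathcal E_{t-h}\to0$ boundedly in probability. Hence $\|\mathcal E_t\Gamma-\Gamma_n\|_2\to0$. As $\Gamma_n$ is $\mathcal F_{t-h}$-measurable and bounded in $L^2$, (12) gives

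$$\big|\mathrm E[\mathcal E_t\Gamma\eta]\big|\le\|\mathcal E_t\Gamma-\Gamma_n\|_2\,\|\eta\|_2+\|\Gamma_n\|_2\,\|\mathrm E(\eta\mid\mathcal F_{t-h})\|_2\to0.\qquad\square$$

**Proof of Theorem 1.** The left side of (10) equals $(n^{2/3}/K)S_n+n^{1/6}\sqrt h\,D_n$. Both $S_n$ and $D_n$ are tight by the lemmas, so this is $S_n/c+\sqrt{cT}\,D_n+o_P(1)$. Let $F\in\Xi$. Since $D_n$ is $\Xi$-measurable, Lemma 1 with bounded convergence, followed by Lemma 2, gives

$$\begin{aligned}\mathrm E\big[I_F\,\mathrm e^{\mathrm iu(S_n/c+\sqrt{cT}D_n)}\big]&=\mathrm E\big[I_F\,\mathrm e^{-u^2v/(2c^2)}\,\mathrm e^{\mathrm iu\sqrt{cT}D_n}\big]+o(1)\\&\to\mathrm E\big[I_F\,\mathrm e^{-u^2(v/c^2+c\xi^2T)/2}\big].\end{aligned}$$

This proves (10).

If $g$ is constant, then $\beta_n=0$ by (9). For the weights (7), all but four of the $d_j$ vanish, and

$$\beta_n=\frac{g_0-g_{K-1}-g_{n-K+1}+g_n}{2K}=O_P(n^{-2/3}).$$

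In both cases $\beta_n$ may be omitted. $\square$

## 3. A case study: the unadjusted TSRV

### 3.1. The edge term is necessary

**Theorem 2.** *Under the assumptions of Section 2.1, with the weights (6),*

$$V_n(Y)-\langle Z,Z\rangle_T\xrightarrow{\ P\ }\beta:=\frac2T\int_0^Tg(X_t)\,\mathrm dt-g(X_0)-g(X_T).$$

*If $X$ is a standard Brownian motion and $g$ is not constant, then $P(\beta\ne0)>0$.*

In the latter case the TSRV is inconsistent, and $n^{1/6}(V_n(Y)-\langle Z,Z\rangle_T)$ is not tight. Together with Theorem 1, this determines the scope of the published statement. For a given admissible kernel, it holds for all latent processes if and only if $g$ is constant. The limit $\beta$ is the edge effect discussed in Section 3 of [4].

### 3.2. Illustration

Let $X=B$ with its natural augmented filtration, and let $Q(x,\cdot)=N(x,1+x^2)$. Every hypothesis of Theorem 1 of [8] holds, with $f(x)=x$. Here

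$$\beta=\frac2T\int_0^TB_t^2\,\mathrm dt-B_T^2.$$

The Brownian bridge $B_t-tB_T/T$ is independent of $B_T$. Given the bridge, $\beta$ is a quadratic polynomial in $B_T$ with leading coefficient $-1/3$. So $\beta\neq0$ almost surely.

### 3.3. Comparison with the published argument

The term $\beta$ is lost at two places in [8]. In the expansion of $K[\varepsilon,\varepsilon]^{(\mathrm{avg})}_T$ that precedes equation (20) there, the conditional variances of the first and last $K$ observations are counted twice rather than once. In the first step of that equation, the factor $(n-K+1)/n$ is replaced by $1$. These two steps omit, respectively, $-g(X_0)-g(X_T)$ and $\frac2T\int_0^Tg(X_t)\,\mathrm dt$ from the limit of the estimator. The omissions cancel when $g$ is constant.

### 3.4. Proof of Theorem 2

For the weights (6), we have $|d_0|,|d_n|\le1$ and

$$d_j=\frac{2(K-1)}n-I_{\{j<K\}}-I_{\{j>n-K\}},\qquad0<j<n.$$

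Since $g(X_t)$ is continuous, (8) gives $\beta_n\to\beta$ almost surely. The first claim now follows from Theorem 1.

For the second, choose $y$ with $g(y)\ne g(0)$. Consider the path that moves linearly from $0$ to $y$ during $[0,\tau]$ and then stays at $y$. As $\tau\to0$, the value of $\beta$ on this path tends to $g(y)-g(0)$, so it is nonzero for some $\tau$. The functional $\beta$ is continuous in the uniform norm, so it is nonzero on a neighborhood of that path. Such a neighborhood has positive Wiener measure. $\square$

## 4. Conclusion

The limit theory of the TSRV under a Markov kernel rests on two facts. Given the latent path, each squared return depends on only a bounded number of others. Without noise, the error is an integral whose integrand has a short memory. Each fact leads directly to the limit of a characteristic function.

The first fact also shows where robustness ends. The conditional bias due to noise is exactly $K^{-1}\sum_jd_jg_j$, where $d_j$ is the total weight of the edges at observation $j$. Once this term is subtracted, or made negligible by the weights (7), the limit stated by Li and Mykland holds for every kernel satisfying their assumptions.
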